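# When Better Classifiers Shrink the Pareto Region of Streaming Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In the streaming system of Basu et al. (2019), a sample visits conditionally independent, unit-speed classifiers until its posterior accuracy reaches a threshold $\theta$ or no classifier is left. We ask how much throughput can be lost when every classifier is replaced by one that is at least as informative in Blackwell's sense, and the scheduler is re-optimized. We assume that the parameters are known and that $\theta$ exceeds $1/2$ and every prior class probability.

For every prior, we determine exactly the thresholds at which the loss is unbounded. For $K\ge5$ equally likely classes, it is unbounded when $\theta\le 1-2/K$. Above this point, the worst-case loss factor is $\Theta\big(K+\frac{1}{2-K(1-\theta)}\big)$. For any fixed prior, as $\theta\to1$ and the original throughput tends to infinity, the factor is at most $2+o(1)$. The constant $2$ is sharp for $K\ge4$.

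## 1. Introduction

The members of a classification ensemble improve over time: networks are retrained and annotators gain experience. An operator who must meet a fixed confidence level would expect such improvements to let the ensemble handle more traffic. Basu et al. (2019) characterize the Pareto region of arrival rate and threshold accuracy for a fixed ensemble. In their experiments, the more accurate of two ensembles has the larger region. We ask whether this must be so.

Consider ten equally likely image classes, a threshold of $0.8$, and $M$ independent classifiers. Each is perfect on eight classes, and on cats and dogs it outputs one of those eight labels at random. Every answer is right with posterior probability $0.8$. One query therefore suffices, and the system has capacity $M$.

Now teach every classifier to recognize "cat or dog" and to toss a coin between the two. Its accuracy rises to $0.9$. However, no cat or dog can now reach the threshold, so each must visit all $M$ classifiers. The capacity falls to at most $5$ under every scheduler.

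The effect comes from three features of this system. Accuracy is conditioned on all the labels collected, classifiers cannot be resampled, and an unresolved sample must be shown to everyone. The old behavior can be simulated by degrading the new labels, but the system cannot disregard what it has seen. We determine when such a collapse is possible, and how large the loss can be when it is not.

### 1.1. Our Contribution

Let $\pi$ be the class prior and $\varepsilon=1-\theta$. Throughout, classifiers have equal speeds, parameters are known, and $\max(1/2,\pi_{\max})<\theta<1$.

1. We give a necessary and sufficient condition on $(\pi,\theta)$ for upgrades to cause an unbounded loss (Theorem 4.2). At all other thresholds we give a closed formula for the capacity, up to constants depending only on $(\pi,\theta)$. Querying the classifiers in uniformly random order attains it.

2. For $K\ge5$ balanced classes and $K\varepsilon<2$, we show that the worst loss factor is $K+1/(2-K\varepsilon)$, up to absolute constants (Theorem 5.1). For $K\varepsilon\ge2$ it is infinite.

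3. For a fixed prior, in the limit of high accuracy and high throughput, an upgrade can at worst halve the capacity. This is sharp for $K\ge 4$ (Theorem 6.1).

The upper bounds hold for any number of classifiers with arbitrary confusion matrices. The lower bounds use matrices that may have zero entries. A remark in Section 4 shows that collapse also occurs for positive matrices with dominant diagonals.

## 2. System Model

### 2.1. Online Dawid–Skene Model

We use the model of Basu et al. (2019). There are $K\ge2$ classes, $[K]=\{1,\dots,K\}$, with a prior $\pi$ satisfying $\pi_{\min}>0$. An *ensemble* $\mathbf C=(C_1,\dots,C_M)$ consists of $K\times K$ stochastic matrices. On a sample of class $k$, classifier $i$ returns label $y$ with probability $C_i(k,y)$. Labels are independent given the class and are drawn only once. Different samples are independent.

### 2.2. System Dynamics

The numbers of arrivals per round are i.i.d. and bounded. The system starts with finitely many samples, all unlabeled. In each round, a causal policy matches samples to classifiers that they have not yet visited, observes the labels, and releases some samples with final labels. The policy may use the model parameters.

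**Stability and Accuracy:** A policy is *stable* if its time-averaged expected backlog is bounded. Call a round *bad* if some sample departs in it with a label missing and with posterior accuracy, given the entire history, below $\theta$. A policy is *$\theta$-accurate* if the expected fraction of bad rounds tends to zero.

**Capacity:** The *capacity* $\lambda(\mathbf C)$ is the supremum of the arrival rates that admit a stable $\theta$-accurate policy. It is the boundary of the achievable region at the given $\theta$. We take no convex hull across different thresholds.

We use one result of Basu et al. (2019, Lemma 3.4 and Corollary 3.5). Under any causal policy, the conditional laws of a sample's class and of its next label, given the history, are the Bayes laws given that sample's own labels.

### 2.3. Upgrades

**Definition 2.1.** *An ensemble $\mathbf C'$ is an upgrade of $\mathbf C$ if it has the same size and $C_i=C_i'G_i$ for stochastic matrices $G_i$, called garblings. The upgrade loss is*
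$$L(\pi,\theta)=\sup\ \lambda(\mathbf C)/\lambda(\mathbf C'),$$
*where the supremum is over all $M$, all ensembles $\mathbf C$ and all upgrades $\mathbf C'$.*

## 3. Pareto Region and Routers

### 3.1. Preliminaries and Definitions

**Rules and Routers:** A *rule* is a randomized decision tree that queries distinct classifiers on one sample. Its *transcript* consists of the chosen tree and the path followed. We write $P_k$ and $\mathbb E_k$ for probability and expectation under class $k$, and $p$ for a posterior vector. Let $x_{ik}=P_k(i\text{ is queried})$. The *load* of the rule is
$$\delta=\max_i\sum_k\pi_kx_{ik}.$$
A *router* is a rule that stops only when $\max_kp_k\ge\theta$ or all classifiers have been queried.

**Lemma 3.1.** *$\lambda(\mathbf C)$ is the reciprocal of the minimum load of a router.*

*Proof.* The minimum exists because there are finitely many deterministic trees.

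Suppose a router has load $\delta<1/\lambda$. Group the arrivals into blocks of $n^2$ rounds, each made of $n$ batches of $n$ rounds. Serve complete blocks in order of arrival, using $n+M$ phases per block. In phase $r$, each sample of batch $s$ makes its $(r-s)$th query, if it has one.

The work of any classifier in a phase has mean at most $\lambda\delta n$ and variance $O(n)$. So a block takes expected time at most $(n+M)(\lambda\delta n+O(\sqrt n))$, which is less than $n^2$ for large $n$. The blocks thus form an underloaded single-server queue with bounded i.i.d. service times, whose expected backlog is bounded.

Conversely, take a stable $\theta$-accurate policy at rate $\lambda>0$. Choose horizons $T\to\infty$ along which the expected backlog is $o(T)$ and the following expected rates converge:

- $y(\ell,i)$, the rate of queries to $i$ by samples whose collected labels are $\ell$;
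- $z(\ell)$, the rate of departures with labels $\ell$.

A bad round releases $O(w)$ samples of age at most $w$. By stability, samples of age greater than $w$ depart at rate $O(1/w)$. Letting $w\to\infty$ shows that $z(\ell)=0$ unless $\ell$ is complete or meets the threshold.

By the result quoted in Section 2.2, $(y,z)$ is a conserved flow with the Bayes transition probabilities and input $\lambda$ at the empty label set. Consider the router that, at $\ell$, queries $i$ or stops with probabilities proportional to $y(\ell,i)$ and $z(\ell)$. By induction on the number of labels, it queries $i$ at $\ell$ with overall probability $y(\ell,i)/\lambda$. Since $\sum_\ell y(\ell,i)\le1$, its load is at most $1/\lambda$. ∎

For a router, let $E_k$ be the event that it ends with $p_k\ge\theta$. These events are disjoint. Put $s_k=P_k(E_k)$ and $b=\varepsilon/\theta$. Outside $\bigcup_kE_k$ every classifier is queried, so this has probability at most $\delta$. Also, every sample needs at least one query. Hence
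$$\sum_k\pi_k(1-s_k)\le\varepsilon+\delta,\qquad P_j(E_k)\le b\,\frac{\pi_k}{\pi_j}\,s_k\ \ (j\ne k),\qquad \delta\ge\frac1M.\tag{1}$$

### 3.2. Information Collected by a Rule

For $0<\alpha\le1/2$, define
$$d_\alpha(P,P')=1-\sum_yP(y)^{1-\alpha}P'(y)^\alpha,$$
$$h_i^\alpha(k,j)=d_\alpha\big(C_i(k,\cdot),C_i(j,\cdot)\big),\qquad H^\alpha(k,j)=\sum_ih_i^\alpha(k,j).$$
We omit $\alpha$ when it is $1/2$. In that case $d$ is the squared Hellinger distance.

We use standard properties of these divergences. Garbling cannot increase $d_\alpha$, and $1-d_\alpha$ is multiplicative over products. Concavity in $\alpha$ gives $d_\alpha\ge2\alpha d$. Finally, let $\varphi_\alpha(z)=1-\alpha+\alpha z-z^\alpha$, which is positive and decreasing on $[0,1)$. For $z\le1$,
$$P'(E)\le zP(E)\quad\Longrightarrow\quad d_\alpha(P,P')\ge P(E)\,\varphi_\alpha(z).\tag{2}$$
To see this, garble to the indicator of $E$ and write $d_\alpha$ as a sum of the nonnegative terms $(1-\alpha)P+\alpha P'-P^{1-\alpha}P'^\alpha$.

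**Lemma 3.2.** *The transcript laws of any rule with load $\delta$ satisfy*
$$d_\alpha(P_k,P_j)\le\sum_ix_{ik}^{1-\alpha}x_{ij}^\alpha\,h_i^\alpha(k,j)\le\frac{\delta}{\pi_{\min}}H^\alpha(k,j).$$

*Proof.* Give node $v$ the weight $P_k(v)^{1-\alpha}P_j(v)^\alpha$. The roots have total weight $1$, and the leaves have total weight $1-d_\alpha(P_k,P_j)$. Passing from a node that queries $i$ to its children loses the fraction $h_i^\alpha(k,j)$ of its weight. By Hölder's inequality, the nodes that query $i$ have total weight at most $x_{ik}^{1-\alpha}x_{ij}^\alpha$. ∎

### 3.3. Querying in Random Order

Let $\sigma$ be a uniform permutation of $[M]$, independent of everything else, and let $\sigma[n]$ be the set of its first $n$ entries.

**Lemma 3.3.** *Let $N\in\{0,\dots,M\}$. Suppose each event $\{N\le n\}$ is determined by $\sigma_1,\dots,\sigma_n$ and a fixed collection of variables independent of $\sigma$. Then $\mathbb P(i\in\sigma[N])\le2\,\mathbb EN/M$ for every $i$.*

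*Proof.* For $n<M$ put
$$a_n=\mathbb P(N>n\mid i\notin\sigma[n])=\mathbb P(N>n\mid\sigma_{n+1}=i).$$
Under either conditioning, the prefix is that of a uniform order of $[M]\setminus\{i\}$. So $a_n$ is nonincreasing, and $\mathbb P(i\in\sigma[N])=\frac1M\sum_n a_n$. Chebyshev's sum inequality gives $\mathbb EN\ge\sum_n(1-n/M)a_n\ge\frac12\sum_n a_n$. ∎

Let $u_i\in[0,1]$, and let $I$ be a uniform $n$-subset of $U\subseteq[M]$. Maclaurin's inequality gives
$$\mathbb E\prod_{i\in I}(1-u_i)\le\exp\Big(-\frac nM\sum_{i\in U}u_i\Big).\tag{3}$$

We apply this in two ways. First, put $g_{jk}=\sqrt{p_jp_k}$. By Bayes' rule, querying a new classifier $i$ multiplies $g_{jk}$ by $1-h_i(j,k)$ in conditional expectation.

Second, suppose that some data include $\sigma$ and the labels of $\sigma[n]$ from an upgrade of $\mathbf C$. Let $\Lambda$ be the likelihood ratio of $j$ to $k$ for these data. Markov's inequality, monotonicity under garbling and (3) give
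$$P_k(\Lambda>z)\le z^{-\alpha}\,\mathbb E_k\Lambda^\alpha\le z^{-\alpha}e^{-nH^\alpha(k,j)/M},\tag{4}$$
where $H^\alpha$ refers to $\mathbf C$.

## 4. Characterization of the Fragile Thresholds

For a nonempty set $S\subseteq[K]$, let $r(S)=\max_{k\in S}\pi_k/\pi(S)$. Call $S$ *ambiguous* if $r(S)<\theta$. The set $[K]$ is ambiguous, and singletons are not.

**Definition 4.1.** *The threshold $\theta$ is fragile for $\pi$ if at least one of the following holds.*

*(F1) Some ambiguous set $S$ has $\pi(S)\le\varepsilon$.*

*(F2) Some set $S$ has $r(S)=\theta$.*

For the uniform prior, $\theta$ is fragile exactly when $K\varepsilon\ge2$. For two classes, no threshold is fragile. Define
$$D(\mathbf C)=\min_{S\text{ ambiguous}}\ \max_{j,k\in S}H(j,k).$$

**Theorem 4.2.** *Let $\max(1/2,\pi_{\max})<\theta<1$. Then $L(\pi,\theta)=\infty$ if and only if $\theta$ is fragile. More precisely:*

*(i) If $\theta$ is fragile, then for every $M$ there are an ensemble $\mathbf C$ and an upgrade $\mathbf C'$ with $\lambda(\mathbf C)=M$ and $\lambda(\mathbf C')\le1/\pi_{\min}$.*

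*(ii) Otherwise, every ensemble has $\lambda(\mathbf C)=\Theta(1+D(\mathbf C))$, and the router that queries in uniformly random order has load $O(1/(1+D(\mathbf C)))$. The constants depend only on $\pi$ and $\theta$.*

An upgrade cannot decrease $D$, so (i) and (ii) imply the first assertion.

### 4.1. Collapse at Fragile Thresholds

An *$S$-screener* outputs the true class if it lies outside $S$, and a single flag symbol otherwise.

*Proof of (i).* Under (F1), let $\mathbf C'$ consist of $S$-screeners. Obtain $\mathbf C$ by replacing the flag with a random class $k\notin S$, drawn in proportion to $\pi_k$. Each label of $\mathbf C$ has posterior accuracy $1-\pi(S)\ge\theta$, so $\lambda(\mathbf C)=M$. Under $\mathbf C'$, a sample from $S$ never reaches the threshold. Every router therefore has load at least $\pi(S)$.

Under (F2), let $\mathbf C$ consist of $S$-screeners, so that again $\lambda(\mathbf C)=M$. Let $k$ be the most likely class of $S$. The upgraded classifier marks its flag with probability $\xi$ when the class is $k$. This uses $K-|S|+2\le K$ labels.

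A sample from $S\setminus\{k\}$ receives only unmarked flags. After $n$ of them,
$$p_k=\frac{\theta(1-\xi)^n}{\theta(1-\xi)^n+\varepsilon}.$$
For small $\xi$, this lies in $(1/2,\theta)$ for all $1\le n\le M$. So the sample must visit every classifier. ∎

**Remark on Well-Behaved Classifiers:** Collapse persists under Assumption 5.1 of Basu et al. (2019), which asks for positive entries and a strictly largest diagonal entry in each row. Take $K\ge5$ balanced classes and $\theta<1-2/K$.

Let $B$ be perfect on classes $3,\dots,K$ and output a uniform label from $\{1,2\}$ otherwise. Let $G$ put mass $1/4$ on each of the labels $1,2$ in every row. Its remaining mass is on the diagonal in rows $3,\dots,K$, and uniform on $\{3,\dots,K\}$ in rows $1,2$. With $J$ the all-ones matrix, set
$$C_i'=(1-2\xi)B+\xi I+\xi J/K,\qquad C_i=C_i'\big((1-\xi)G+\xi I\big).$$
For small $\xi>0$, both satisfy the assumption, and $C_i'$ is more accurate on every class.

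At $\xi=0$, an old label is either uninformative or has accuracy $1-2/K$, each with probability $1/2$. By continuity, for $\xi$ small in terms of $M$, we get $\lambda(\mathbf C)\ge M/3$ and $\lambda(\mathbf C')\le K$.

### 4.2. Capacity at the Other Thresholds

We now prove (ii). In this subsection, $\lesssim$ and $\gtrsim$ hide constants depending on $(\pi,\theta)$, and $D=D(\mathbf C)$.

**Upper Bound on Capacity:** Let $S$ attain $D$, and take a router with load $\delta$. Since (F1) fails, $\pi(S)>\varepsilon$. If $\delta\ge(\pi(S)-\varepsilon)/2$, then $1/\delta\lesssim1$. Otherwise (1) gives some $k\in S$ with $s_k\gtrsim1$.

The definition of $E_k$ gives $\theta\sum_{j\in S}\pi_jP_j(E_k)\le\pi_ks_k$. So some $j\in S$ has $P_j(E_k)\le(r(S)/\theta)s_k$. By (2) and Lemma 3.2,
$$1\lesssim d(P_k,P_j)\lesssim\delta D.$$
In both cases $1/\delta\lesssim1+D$.

**Unresolved Posteriors:** For $\eta>0$, call a pair $\{j,k\}$ *displaced* at $p$ if one of $p_j/\pi_j$ and $p_k/\pi_k$ exceeds $1+\eta$ times the other. Since (F2) fails, we can fix $\eta<1/K$ such that
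$$r(S)\,\frac{1-K\eta}{1+\eta}\ge\theta\quad\text{for every nonempty }S\text{ that is not ambiguous.}$$

We claim that if $\max_kp_k<\theta$, then some pair with $g_{jk}\ge\eta$ is displaced or has $H(j,k)\ge D$. Indeed, let $S=\{k:p_k\ge\eta\}$. If $S$ is ambiguous, it contains a pair with $H(j,k)\ge D$. If it is not ambiguous and contains no displaced pair, its class of largest prior has posterior at least $r(S)(1-K\eta)/(1+\eta)\ge\theta$, a contradiction.

**Induction on Displaced Pairs:** A pair with small $H$ takes long to resolve once it is displaced, but it is rarely displaced. We show that these two effects cancel.

Let $p(n)$ be the posterior given the labels of $\sigma[n]$, and let $N$ be the stopping time of the random-order router. Let $\tau_{jk}$ be the first time that $\{j,k\}$ is displaced. Define $N_m$ as the minimum of $N$ and the first time by which at least $m$ different pairs have been displaced. Then $N_0=0$, and $N_m=N$ for $m=\binom K2+1$.

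A pair displaced at a time $n<N_{m+1}$ has $\tau_{jk}\le N_m$, because at most $m-1$ pairs were displaced before $\tau_{jk}$. The claim therefore gives
$$\eta N_{m+1}\le\sum_{H(j,k)\ge D}\ \sum_{n<M}g_{jk}(n)+\sum_{\{j,k\}}\mathbf 1\{\tau_{jk}\le N_m\}\sum_{\tau_{jk}\le n<M}g_{jk}(n).\tag{5}$$

Fix a pair and write $g=g_{jk}$ and $H=H(j,k)$. For a stopping time $\rho\le M$, let $H_\rho=\sum_{i\in\sigma[\rho]}h_i(j,k)$. Applying (3) to the unused classifiers and summing the geometric series gives
$$\mathbb E\Big[\sum_{\rho\le n<M}g(n)\ \Big|\ \text{history up to }\rho\Big]\le2M\,g(\rho)\min\Big(1,\frac1{H-H_\rho}\Big).\tag{6}$$
With $\rho=0$, this shows that the first sum in (5) has mean $\lesssim M/(1+D)$.

In the second sum we may assume $H>0$, since otherwise the pair is never displaced. Take $\rho=\min(\tau_{jk},N_m)$. By Lemma 3.3, the rule that stops at $\rho$ has load at most $\delta_m:=2\,\mathbb EN_m/M$. In particular, $\mathbb EH_\rho\le\delta_mH$.

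Put $u=\sqrt{p_j(\rho)/\pi_j}$ and $v=\sqrt{p_k(\rho)/\pi_k}$. On $\{\tau_{jk}\le N_m\}$ the pair is displaced at $\rho$, so $g(\rho)\lesssim(u-v)^2$. Lemma 3.2, applied to the rule that stops at $\rho$, gives
$$\mathbb E(u-v)^2=2\,d(P_j,P_k)\lesssim\delta_mH.$$
The minimum in (6) is at most $(1+H_\rho)/H$. So the pair contributes to the mean of the second sum at most
$$\frac{2M}{H}\Big(\mathbb E\big[g(\rho);\,\tau_{jk}\le N_m\big]+\mathbb EH_\rho\Big)\lesssim M\delta_m=2\,\mathbb EN_m.$$

We have shown that $\mathbb EN_{m+1}\lesssim M/(1+D)+\mathbb EN_m$. Iterating $\binom K2+1$ times gives $\mathbb EN\lesssim M/(1+D)$. Lemmas 3.3 and 3.1 complete the proof of Theorem 4.2. ∎

## 5. Upgrade Loss with Balanced Classes

The induction above gives constants that grow quickly with $K$. For balanced classes we determine the true order of the loss.

**Theorem 5.1.** *Let $\pi$ be uniform on $K\ge5$ classes, and suppose $\gamma:=2-K\varepsilon>0$. For an absolute constant $c$,*
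$$\max\Big(\Big\lfloor\frac K2\Big\rfloor,\frac{2\theta}\gamma\Big)\le L(\pi,\theta)\le c\Big(K+\frac1\gamma\Big).$$

The hypotheses imply $\varepsilon<2/5$ and $b<2/3$. In this section, all hidden constants are absolute.

### 5.1. Lower Bounds

**Specialists:** This construction works for any prior. Let $S$ be an ambiguous pair. An *$S$-specialist* answers with a member of $S$. Given that the class lies in $S$, either answer is correct with posterior probability exactly $\theta$. Such a classifier exists because $r(S)<\theta$. Its rows outside $S$ equal the prior-weighted average of its two rows in $S$.

The upgraded specialist gives the same answer, but marks a correct answer with probability $\xi$. Its rows outside $S$ are again the average. It uses four labels. After an unmarked answer, the larger posterior conditional on $S$ is $\theta(1-\xi)/(1-\theta\xi)$, which lies in $(1/2,\theta)$ for small $\xi$.

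**The Term $\lfloor K/2\rfloor$:** Partition the classes into pairs and at most one singleton. Take one specialist per pair, and $K$ classifiers that reveal the part containing the class. Querying a random classifier of the latter kind and then the relevant specialist gives load $2/K$.

Now upgrade the specialists. Consider a sample from a paired class, none of whose labels is marked. The odds within each pair are affected only by that pair's specialist, so no paired class reaches $\theta$. The singleton, if present, has posterior $0$ or $1/K$. The sample must therefore visit every classifier, and every router has load at least $(1-K\xi)\cdot2\lfloor K/2\rfloor/K$. Let $\xi\to0$.

**The Term $2\theta/\gamma$:** Put $\omega=\gamma/(2\theta)\in(0,1)$. Modify a $\{1,2\}$-screener so that it keeps its flag with probability $\omega$, and otherwise replaces it by a uniform label from $\{3,\dots,K\}$. Each such label has accuracy $(K-2)/(K-2\omega)=\theta$.

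Take at least $K/\omega$ of these classifiers and one perfect classifier. Query a random modified screener, and use the perfect classifier only after a flag. The load is $2\omega/K$. After an upgrade to true screeners, every sample from $\{1,2\}$ needs the perfect classifier. The load is then at least $2/K$, so the ratio is at least $1/\omega$.

### 5.2. Replaying the Old Router

Fix an optimal router for $\mathbf C$, with load $\delta$, and an upgrade $\mathbf C'$. The quantities $x_{ik}$, $E_k$, $s_k$, $h$ and $H$ refer to the old router and the old ensemble.

> **Algorithm 1** Replay and Finish
>
> **Replay.** Run the old router. When it requests classifier $i$, query the upgraded classifier and pass the label through $G_i$. Let $Q$ be the set queried, and let $\hat k$ be the most likely class given the garbled labels.
>
> **Finish.** Draw $\sigma$ and follow it, skipping classifiers already visited. Let $p(n)$ be the posterior given all upgraded labels collected up to position $n$. Stop at the first $n=N\ge0$ with $\max_kp_k(n)\ge\theta$ or $n=M$.

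This is a router for $\mathbf C'$. By Lemma 3.3, its load is at most $\delta+2\,\mathbb EN/M$.

### 5.3. Analysis of Algorithm 1

Put $x=K\delta$, so that $\sum_kx_{ik}\le x$ for every $i$. If $x>1/4$, any router has load at most $1<4K\delta$ and we are done. So assume $x\le1/4$.

By (1), $\sum_k(1-s_k)\le2-\gamma+x$. Number the classes so that $s_1$ and $s_2$ are the two smallest. Then
$$s_k\ge\tfrac14\ \ (k\ge3),\qquad s_1+s_2\ge\gamma-x.\tag{7}$$
Call every pair other than $\{1,2\}$ *regular*. By (1) and (2), each regular pair satisfies $d(P_j,P_k)\ge c_0:=\varphi_{1/2}(2/3)/4$.

The first lemma shows that a class has few close neighbors.

**Lemma 5.2.** *Fix $k$. Among the classes $j$ that form a regular pair with $k$, the $r$th smallest value of $H(k,j)$ is at least $c_0\sqrt r/(6x)$.*

*Proof.* Call this value $\Delta$. Let $B$ consist of $k$ and the $r$ closest such classes. It contains at least $\frac23r(r+1)$ ordered regular pairs. Apply Lemma 3.2 to each of them, and use $h_i(j,l)\le2h_i(k,j)+2h_i(k,l)$. This gives
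$$\tfrac23r(r+1)c_0\le4\sum_{j\in B}\sum_ih_i(k,j)\sqrt{x_{ij}}\sum_{l\in B\setminus\{j\}}\sqrt{x_{il}}\le4r\Delta\cdot x\sqrt r.$$
The last step uses $x_{ij}\le x$ and Cauchy–Schwarz. ∎

The second lemma shows that the replay usually leaves half of the information unused, for all pairs at once.

**Lemma 5.3.** *With probability at least $1-2x$, every pair satisfies $\sum_{i\notin Q}h_i(j,k)\ge H(j,k)/2$.*

*Proof.* Define vectors $u_k$ by $u_k(i,y)=\sqrt{C_i(k,y)/2}$. Let $\Pi$ be the orthogonal projection onto their span, and let $\Pi_i$ project onto the coordinates of classifier $i$. The weights $w_i=\operatorname{tr}(\Pi\Pi_i\Pi)$ are nonnegative and sum to at most $K$. For every pair,
$$h_i(j,k)=\|\Pi_i(u_j-u_k)\|^2\le w_i\|u_j-u_k\|^2=w_iH(j,k).$$
Since $\mathbb E\sum_{i\in Q}w_i\le K\delta=x$, Markov's inequality finishes the proof. ∎

The third lemma handles the exceptional pair. From now on, $\alpha=1/\ln(4/\varepsilon)<1/2$.

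**Lemma 5.4.** *If $x<\gamma/96$, then $H^\alpha(1,2)\gtrsim\gamma/x$ and $H^\alpha(2,1)\gtrsim\gamma/x$.*

*Proof.* By symmetry it suffices to treat $H^\alpha(1,2)$.

Suppose first that $s_1\ge\gamma/96$. By Lemma 3.2, (1) and (2), $xH^\alpha(1,2)\ge s_1\varphi_\alpha(b)$. As a function of $\varepsilon\in(0,2/5]$, the factor $\varphi_\alpha(b)$ is positive and continuous, and it tends to $1-1/e$ at zero. It is therefore bounded below, and the claim follows.

Suppose now that $s_1<\gamma/96$. Then $s_2\ge\gamma/2$ by (7). Also $K\varepsilon\ge1-s_1-x>1/2$, so $\alpha\ge1/\ln(8K)$.

Let $V$ be the event that the old router's posterior ever has $p_1>2\varepsilon$. Evaluating the posterior at the first such time gives $P_1(V)/K\ge2\varepsilon\,\mathbb P(V)$. Evaluating it at the end, where $p_1\le\varepsilon$ on every $E_k$ with $k\ne1$, gives
$$P_1(V)/K\le\varepsilon\,\mathbb P(V)+s_1/K+\delta.$$
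Together these yield $P_1(V)\le2(s_1+x)\le\gamma/24$.

Truncate the router as soon as $p_1>2\varepsilon$. The truncated transcript determines the event $W=V\cup E_2$, and
$$P_2(W)\ge s_2\ge\gamma/2,\qquad P_1(W)\le\gamma/24+\tfrac23s_2\le\tfrac34P_2(W).$$
By (2), its laws under classes $1$ and $2$ satisfy $d\gtrsim\gamma$.

The truncated rule makes queries only while $p_1\le2\varepsilon$. So under class $1$ it queries any given classifier with probability at most $2K\varepsilon\delta\le4\delta$. Under class $2$ this probability is at most $K\delta$. Lemma 3.2 gives $\gamma\lesssim\sqrt K\,\delta\,H(1,2)$. Therefore
$$H^\alpha(1,2)\ge2\alpha H(1,2)\gtrsim\frac{\sqrt K}{\ln(8K)}\cdot\frac\gamma x\gtrsim\frac\gamma x.\qquad∎$$

*Proof of the upper bound in Theorem 5.1.* Let $\mathcal G$ be the event that the replay ends in $\bigcup_kE_k$ and the conclusion of Lemma 5.3 holds. Then $\mathbb P(\mathcal G^c)\le3x$.

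If $N>n$, then $p=p(n)$ satisfies $\sum_{j<k}p_jp_k=(1-\|p\|^2)/2>\varepsilon/2$. So one of the following holds:

- (a) $\sum_{\text{regular}}g_{jk}(n)\ge\sqrt\varepsilon/2$;
- (b) $p_1p_2>\varepsilon/4$ and $p_1+p_2>1/2$.

Indeed, if (a) fails, then
$$(p_1+p_2)(1-p_1-p_2)\le\sum_{\text{regular}}p_jp_k<\varepsilon/4<p_1p_2\le(p_1+p_2)^2.$$
We bound the contribution of each case to $\mathbb EN/M=\frac1M\sum_{n<M}\mathbb P(N>n)$.

**Case (a):** Put $t=n/M$ and $a_{jk}=e^{-tH(j,k)/2}$. On $\mathcal G$, inequality (3) shows that $g_{jk}(n)$ has conditional mean at most $a_{jk}g_{jk}(0)$ given the replay. By Lemma 5.2, the sum of $a_{jk}$ over the regular pairs containing any one class is at most
$$\Omega(t):=\sum_{r\ge1}\exp\Big(-\frac{c_0t\sqrt r}{12x}\Big).$$

Let $z=1-p_{\hat k}(0)$. Pairs containing $\hat k$ have $g_{jk}(0)\le\sqrt z$. For the other pairs, use $g_{jk}\le(p_j+p_k)/2$. Hence
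$$\sum_{\text{regular}}a_{jk}g_{jk}(0)\le(\sqrt z+z/2)\,\Omega(t)\le2\sqrt z\,\Omega(t).$$
The quantity $\mathbb E[z;\bigcup_kE_k]$ is the probability that the old router meets the threshold and errs, so it is at most $\varepsilon$. Thus $\mathbb E[\sqrt z;\mathcal G]\le\sqrt\varepsilon$. By Markov's inequality, $\mathcal G$ and (a) occur together with probability at most $4\Omega(t)$. The total contribution is at most
$$\frac1M+\int_0^\infty\min(1,4\Omega(t))\,dt\lesssim x,$$
because $\Omega(t)\lesssim e^{-c_0t/(12x)}$ for $t\ge x$.

**Case (b):** Either $p_1\ge1/4$ and $p_2/p_1>\varepsilon/4$, or the same holds with the indices exchanged. By (4), the first event has probability at most
$$4\,\mathbb E\big[p_1;\,p_2/p_1>\varepsilon/4\big]=\frac4KP_1(p_2/p_1>\varepsilon/4)\le\frac4K\min\big(1,e^{1-tH^\alpha(1,2)}\big).$$
If $x\ge\gamma/96$, the two events contribute at most $8/K=8\delta/x\lesssim\delta/\gamma$. Otherwise, Lemma 5.4 bounds their contribution by a constant times $\frac1K\big(\frac1M+\frac x\gamma\big)\le\delta+\delta/\gamma$.

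Adding $\mathbb P(\mathcal G^c)$ and the two cases, Algorithm 1 has load $\lesssim(K+1/\gamma)\delta$. ∎

## 6. Upgrade Loss at High Accuracy and Throughput

The example with loss $\lfloor K/2\rfloor$ has capacity of order $K$. At much higher capacity and accuracy, the worst loss no longer depends on $K$.

**Theorem 6.1.** *Fix a prior $\pi$ and $\eta>0$. There are $\varepsilon_0>0$ and $\lambda_0<\infty$ such that, whenever $\varepsilon\le\varepsilon_0$ and $\lambda(\mathbf C)\ge\lambda_0$, every upgrade satisfies*
$$\lambda(\mathbf C')\ge\frac{\lambda(\mathbf C)}{2+\eta}.$$
*For $K\ge4$, the constant $2$ cannot be decreased for any prior.*

*Proof of sharpness.* Take $S=\{1,2\}$, which is ambiguous for $\theta$ near $1$. Use $n\ge2$ $S$-specialists and at least $n/\pi(S)$ $S$-screeners. Querying a random screener, and a random specialist after a flag, gives load $\pi(S)/n$.

After the specialists are upgraded, a sample from $S$ needs at least one of them. It needs a second unless the first answer is marked. So every router has load at least $(2-\xi)\pi(S)/n$. Take $n$ large and $\xi$ small. ∎

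For the upper bound, we run the old router twice. The second run may request classifiers that have already answered, and reusing their labels could lead it to the same evidence. We give it simulated labels instead.

> **Algorithm 2** Double Replay
>
> **Replay** as in Algorithm 1, obtaining $Q$ and $\hat k$.
>
> **Second replay.** Restart the old router with fresh randomness. If it requests $i\notin Q$, query and garble as before. If it requests $i\in Q$, draw a simulated label from $C_i(\hat k,\cdot)$. Let $R_j$ be the product of $C_i(j,y)/C_i(\hat k,y)$ over the real garbled labels of this run, taken to be $\infty$ if a denominator vanishes. Abort the run as soon as some $R_j$ exceeds $A=(\varepsilon+\delta)^{-1/4}$.
>
> **Finish** as in Algorithm 1, using the upgraded labels of both replays.

*Proof of the upper bound.* Let $\varepsilon,\delta\to0$ with $\pi$ fixed. All estimates below are uniform over ensembles. Put $x=\delta/\pi_{\min}$, so that $x_{ik}\le x$. By (1), $s_k\to1$ for each $k$, and $\hat k$ is wrong with probability at most $\varepsilon+\delta$.

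**Load of the Replays:** The first replay has load $\delta$. If $\hat k=k$ is correct, the second run, until it is aborted, has the law of the old router under class $k$. Correct guesses therefore contribute at most $\delta$ to the load.

If $\hat k=k$ but the class is $j$, then each node reached before an abort is at most $A$ times as likely as under class $k$. Wrong guesses therefore contribute at most $(\varepsilon+\delta)Ax=o(\delta)$.

**The Second Replay Adds Evidence:** Fix $j\ne k$. We show that $R_j\to0$ in $P_k$-probability. We may force the guess to be $k$ and disable aborts. Since each $R_l$ is a nonnegative supermartingale, this changes the run with probability at most $1-s_k+K/A=o(1)$. The second transcript then has the old law $P_k$ and is independent of $Q$.

After $n$ steps of this run, let $R(n)$ and $F(n)$ be the products of $C_i(j,y)/C_i(k,y)$ over the real and the simulated labels, respectively. Let $\Gamma(n)$ be the sum of $h_i(j,k)$ over all requests so far. Let $\rho$ be the first time that $\Gamma\ge A$ or the run ends.

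The process $\sqrt{RF}\,e^{\Gamma}$ is a supermartingale, so
$$P_k\big(\Gamma(\rho)\ge A,\ R(\rho)F(\rho)>e^{-A}\big)\le e^{-A/2}.$$
If instead $\Gamma(\rho)<A$, the run has ended at $\rho$, and $R(\rho)F(\rho)\le b/\pi_{\min}$ provided it ended in $E_k$. Hence $R(\rho)F(\rho)\to0$ in probability.

Next we show that $F(\rho)\to1$. Let $Y$ be the part of $\Gamma(\rho)$ due to requests in $Q$. Then $Y\le A+1$, and independence gives $\mathbb E_kY\le x(A+1)$. The maximum $F^*=\max_n\sqrt{F(n)}$ satisfies $P_k(F^*>u)\le u^{-2}$, so $\mathbb E_k(F^*-u)^+\le1/u$.

A simulated request to $i$ lowers $\sqrt F$ by $h_i(j,k)\sqrt F$ in conditional mean. Since $\mathbb E_kF(\rho)\le1$, for every $u>0$ we get
$$\mathbb E_k\big(1-\sqrt{F(\rho)}\big)^2\le2\,\mathbb E_k\big(1-\sqrt{F(\rho)}\big)\le2\,\mathbb E_k[F^*Y]\le2(A+1)\Big(ux+\frac1u\Big).$$
With $u=x^{-1/2}$, the right side is $4(A+1)\sqrt x=o(1)$. Thus $F(\rho)\to1$ and $R(\rho)\to0$ in probability. Since $R$ is a nonnegative supermartingale, its final value $R_j$ also tends to $0$ in probability.

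**The Finishing Stage Is Rarely Needed:** Return to the actual algorithm, and condition on the two garbled transcripts. When $\hat k=k$, their likelihood ratio of $j$ to $k$ is that of the first transcript times $R_j$. Under $P_k$, this bounds the conditional mean of the likelihood ratio of the full upgraded data.

So if the first replay ends in $E_k$, the odds $(1-p_k(0))/p_k(0)$ have conditional mean at most $b\max_{j\ne k}R_j$. The event $N>0$ requires these odds to exceed $b$. By Markov's inequality, $q:=\mathbb P(N>0)\to0$.

**Load of the Finishing Stage:** Recall that $\alpha=1/\ln(4/\varepsilon)$. By Lemma 3.2, (1) and (2),
$$xH^\alpha(k,j)\ge s_k\,\varphi_\alpha(b/\pi_{\min})\to1-1/e.$$
So eventually $H^\alpha(k,j)\ge1/(2x)$ for all $j\ne k$.

Under class $k$, the event $N>n$ requires some likelihood ratio of $j$ to $k$ to exceed $\varepsilon\pi_{\min}$. By (4), $\mathbb P(N>n)\le(eK/\pi_{\min})\,e^{-n/(2xM)}$. Therefore
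$$\frac{\mathbb EN}M\le\frac qM+\int_0^\infty\min\Big(q,\ \frac{eK}{\pi_{\min}}e^{-t/(2x)}\Big)dt=o(\delta).$$
By Lemma 3.3, Algorithm 2 has load at most $(2+o(1))\delta$. Lemma 3.1 gives the theorem. ∎

## 7. Related Work

The label model is that of Dawid & Skene (1979). The streaming system and its Pareto region are due to Basu et al. (2019), who describe the region by a flow problem on $(K+1)^M$ partial labels. Lemma 3.1 recasts that description, and we do not claim it as new. The same relation between throughput and maximum load appears in pipelined filter ordering (Condon et al., 2009). The load of a rule is its revealment in the sense of Schramm & Steif (2010).

Massoulié & Xu (2016) determine the capacity of a related system for fixed expert types as the error tends to zero. They allow resampling and constrain the error probability under each class, so in their model an upgrade can be garbled at no cost. The guess, verify and finish structure of Algorithm 2 resembles their three-stage policy. Shah et al. (2017) analyze optimal and random matching when tasks leave upon an observed success. Guo et al. (2026) represent routing policies for binary classification as mixtures of trees. Under their objective of errors, fees and delay, predetermined orders can be arbitrarily suboptimal. Theorem 4.2(ii) gives the opposite conclusion for throughput with equal speeds and a fixed non-fragile threshold.

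The order on classifiers is due to Blackwell (1953). It is known that information can hurt outside the hypotheses of his theorem. Examples arise in the sequencing of experiments (Greenshtein, 1996), in congestion games (Acemoglu et al., 2018), and under fixed decision rules (Iqbal & Rainforth, 2026). Our examples pool classes so that a posterior just meets a threshold, a device from Bayesian persuasion (Kamenica & Gentzkow, 2011). Lemma 3.2 is a standard telescoping argument, and the weights in Lemma 5.3 are leverage scores, as used by Spielman & Srivastava (2011). To our knowledge, no earlier work characterizes the fragile thresholds or bounds the throughput lost to an upgrade independently of $M$.
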